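# Multiplier growth in the proximal-perturbed ADMM: a square-root law and the penalty threshold L/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, Shao, Wu and Xu proposed a proximal alternating direction method of multipliers for minimizing a convex function plus an $L$-smooth function under linear and convex set constraints. Its multipliers are bounded because its dual steps $\delta_k$ are summable. We ask what happens without summability. For coercive objective terms, steps $\delta_k\in[0,1]$ and the original conditions on the primal parameters, we prove that the multipliers are $O(\sqrt{1+S_k})$, where $S_k=\sum_{i<k}\delta_i$. If the convex term is $\sigma$-strongly convex, or the constraint set is bounded ($\sigma=\infty$), then the iterates are bounded for every schedule provided that $1/\rho+\|A\|^2/\sigma<3/L$. Here $\rho$ is the penalty and $A$ is the constraint matrix. The constant 3 is optimal: under the reverse strict inequality, every nonsummable schedule with $\delta_{k+1}/\delta_k\to1$ produces square-root growth on some instance of sufficiently large dimension. Finally, for each admissible choice of parameters we construct one instance with two linear constraints on which every schedule attains the square-root bound from an open set of initial points. No accumulation point of these runs is stationary, which disproves the convergence theorem stated for the original method.

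**Key words:** Nonconvex structured optimization, Proximal alternating direction method of multipliers, Proximal-perturbed Lagrangian function, Boundedness of multipliers, Sharp penalty threshold

**Mathematics Subject Classification (2020):** 65K05; 90C26; 90C30

## 1 Introduction

We study the structured optimization problem

$$\min\ \theta_1(p)+\theta_2(q)\quad\text{s.t. } Ap+q=b,\quad p\in\mathcal P. \tag{1}$$

Here $\theta_1:\mathbb R^n\to\mathbb R$ is convex, $\theta_2:\mathbb R^m\to\mathbb R$ has an $L$-Lipschitz gradient but need not be convex, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $\mathcal P$ is nonempty, closed and convex. Yin et al. [1] treated (1) by a Bregman alternating direction method of multipliers (ADMM). For nonconvex ADMM, coercivity is the usual source of bounded iterates, and the standard arguments use a fixed dual step size and a sufficiently large penalty [2, 3, 4]. Tight penalty conditions for convergence were obtained in [5].

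Kim [6, 7] took a different route with the proximal-perturbed Lagrangian function (PPLF). An auxiliary multiplier moves by at most $\delta_k/2$ in iteration $k$, so a summable schedule $\{\delta_k\}$ keeps it bounded for any penalty. Li et al. [8] applied this device to (1) and called the resulting method PPLF-PADMM. However, summability confines the auxiliary multiplier to a ball chosen in advance, which may contain no Lagrange multiplier. Kim et al. [9] later used nonsummable schedules for problems with functional constraints. Their Lemma 7 asserts boundedness, but its proof infers convergence of a sequence from the vanishing of its increments. This leaves a basic question: *when do the multipliers of PPLF-PADMM remain bounded without summability, and how fast can they grow otherwise?*

We answer this question under the coercivity and parameter conditions of [8], for steps in $[0,1]$. Let $S_k=\sum_{i<k}\delta_i$.

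- The multipliers are always $O(\sqrt{1+S_k})$ (Theorem 3.1). The argument in [7, 8] gives only $O(1+S_k)$ for the auxiliary multiplier.
- Suppose that $\theta_1$ is $\sigma$-strongly convex, or that $\mathcal P$ is bounded and $\sigma=\infty$. If the *effective penalty* $\bar\rho=(1/\rho+\|A\|^2/\sigma)^{-1}$ exceeds $L/3$, all iterates are bounded for every schedule (Theorem 3.2). For bounded $\mathcal P$ the condition is $\rho>L/3$, which allows the augmented Lagrangian to be nonconvex even in $q$.
- If $\bar\rho<L/3$, every nonsummable schedule with $\delta_{k+1}/\delta_k\to1$ gives growth of order $\sqrt{S_k}$ for some instance of large dimension and some initial point (Theorem 3.3). This covers constant steps and the polynomial schedules of [9].
- For any penalty there is an instance with $n=1$ and $m=2$ on which all schedules attain the square-root bound from an open set of initial points (Theorem 3.4).

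The last instance also contradicts [8, Theorem 3.1(iii)]. The proof of that result uses the inequality $\|z_{k+1}\|\le\gamma\|z_{k+1}-z_k\|$, which fails whenever the perturbation variable $z_k$ has a nonzero limit. We do not use it.

Our constructions draw on earlier ideas. Prescribing an orbit and then interpolating an objective is the approach of [10, 11]. Rotating orbits appear in [11] and, for a linearized augmented Lagrangian method, in [12]. Those orbits stay on a circle, whereas ours must climb a coercive function indefinitely. Theorem 3.4 uses a relaxation oscillation, a classical mechanism [13], to drive the climb.

## 2 Preliminaries

We write $\Delta x_k=x_{k+1}-x_k$ and $\|p\|_F^2=p^\top Fp$. The letters $c,C$ denote positive constants that are independent of $k$ and may change from line to line. The relation $x_k\asymp y_k$ means $cy_k\le x_k\le Cy_k$.

Throughout, $\theta_1$ and $\theta_2$ are coercive and $L>0$. Let $p^\circ$ minimize $\theta_1$ on $\mathcal P$, and let $q^\circ$ minimize $\theta_2$. After subtracting constants, $\theta_1(p^\circ)=\theta_2(q^\circ)=0$. The following elementary lemma is the origin of the constant 3.

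**Lemma 2.1** For every $q\in\mathbb R^m$,

$$\|\nabla\theta_2(q)\|^2\le2L\theta_2(q),\qquad\langle\nabla\theta_2(q),q-q^\circ\rangle\ge-\frac L3\|q-q^\circ\|^2.$$

**Proof** The first inequality follows from the descent lemma and $\theta_2(q-\nabla\theta_2(q)/L)\ge0$. For the second, let $q\ne q^\circ$ and $\varphi(t)=\theta_2(q^\circ+t(q-q^\circ))/(L\|q-q^\circ\|^2)$. Then $\varphi\ge0$, $\varphi(0)=\varphi'(0)=0$, and $\varphi'$ is 1-Lipschitz. If $\varphi'(1)<-1/3$, then

$$\varphi(4/3)<\int_0^{1/3}t\,dt+\int_{1/3}^{4/3}\Big(|t-1|-\frac13\Big)dt=0,$$

a contradiction. ∎

**Proposition 2.1** [14, 15] Let $M>0$, and let $(q_k,h_k,g_k)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$ be a family such that, for all $j,k$,

$$\Big|h_k-h_j-\frac12\langle g_k+g_j,q_k-q_j\rangle\Big|\le\frac M4\|q_k-q_j\|^2-\frac1{4M}\|g_k-g_j\|^2. \tag{2}$$

Put $U(q)=\inf_k\{h_k+\langle g_k,q-q_k\rangle+\frac M2\|q-q_k\|^2\}$, and let conv denote the convex envelope. Then

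$$h=\operatorname{conv}\Big(U+\frac M2\|\cdot\|^2\Big)-\frac M2\|\cdot\|^2$$

has an $M$-Lipschitz gradient and satisfies $h(q_k)=h_k$ and $\nabla h(q_k)=g_k$.

If moreover $h_k\ge\|g_k\|^2/(2M)$ for all $k$, then $U\ge0$, and the formula gives $h\ge0$.

**Definition 2.1** A triple $(p,q,\lambda)$ is a stationary point of (1) if $p\in\mathcal P$, $0\in\partial\theta_1(p)+A^\top\lambda+N_{\mathcal P}(p)$, $\nabla\theta_2(q)+\lambda=0$ and $Ap+q=b$, where $N_{\mathcal P}$ is the normal cone.

## 3 The Algorithm with General Dual Steps and Its Theoretical Analysis

The PPLF used in [8] is

$$\mathcal L_\beta=\theta_1(p)+\theta_2(q)+\langle\lambda,Ap+q-b-z\rangle+\langle\nu,z\rangle+\frac\gamma2\|z\|^2-\frac\beta2\|\lambda-\nu\|^2.$$

The method sets $z_k=(\lambda_k-\nu_k)/\gamma$. Its other updates depend on $\gamma$ and $\beta$ only through $\rho=\gamma/(1+\gamma\beta)$. We therefore omit $z_k$ and write $r_k=Ap_k+q_k-b$.

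---

**Algorithm 1** PPLF-PADMM with a general schedule.

**Input:** $\rho>0$, $\eta\ge L+3\rho$, a positive definite matrix $F\succeq3\rho\|A\|^2I$, and $\{\delta_k\}\subset[0,1]$.

**Initialize:** $p_0\in\mathcal P$, $q_0$, $\nu_0$, and $\lambda_0=\nu_0+\rho r_0$.

**for** $k=0,1,\dots$ **do**

$$p_{k+1}=\arg\min_{p\in\mathcal P}\Big\{\theta_1(p)+\langle\lambda_k,Ap\rangle+\frac12\|p-p_k\|_F^2\Big\}, \tag{3a}$$

$$q_{k+1}=q_k-\eta^{-1}\big(\nabla\theta_2(q_k)+\lambda_k\big), \tag{3b}$$

$$\nu_{k+1}=\nu_k+\tau_k(\lambda_k-\nu_k),\qquad\tau_k=\frac{\delta_k}{1+\|\lambda_k-\nu_k\|^2}, \tag{3c}$$

$$\lambda_{k+1}=\nu_{k+1}+\rho r_{k+1}. \tag{3d}$$

**end for**

---

The conditions of [8] on $F$ and $\eta$ imply those above, and the schedule there is geometric. From (3c),

$$\|\Delta\nu_k\|\le\frac12,\qquad\tau_k\rho^2\|r_k\|^2\le\delta_k. \tag{4}$$

The value of the PPLF at the $k$th iterate is

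$$\begin{aligned}\mathcal L_k&=\theta_1(p_k)+\theta_2(q_k)+\langle\nu_k,r_k\rangle+\frac\rho2\|r_k\|^2\\&=\theta_1(p_k)+\theta_2(q_k)+\frac{\|\lambda_k\|^2-\|\nu_k\|^2}{2\rho}.\end{aligned} \tag{5}$$

We begin with a version of the valid part of [8, Lemma 3.3].

**Lemma 3.1** For every $k\ge0$,

$$\Delta\mathcal L_k\le-\frac13\|\Delta p_k\|_F^2-\rho\|\Delta q_k\|^2+\frac32\tau_k\rho\|r_k\|^2.$$

**Proof** The optimality condition of (3a) is

$$-A^\top\lambda_k-F\Delta p_k\in\partial\theta_1(p_{k+1})+N_{\mathcal P}(p_{k+1}). \tag{6}$$

By (6), (3b) and the descent lemma, $\theta_1+\theta_2$ changes by at most

$$-\langle\lambda_k,\Delta r_k\rangle-\|\Delta p_k\|_F^2-(\eta-L/2)\|\Delta q_k\|^2.$$

The other terms of $\mathcal L_k$ change by

$$\langle\lambda_k,\Delta r_k\rangle+\frac\rho2\|\Delta r_k\|^2+\tau_k\rho\langle r_k,r_k+\Delta r_k\rangle\le\langle\lambda_k,\Delta r_k\rangle+\rho\|\Delta r_k\|^2+\frac32\tau_k\rho\|r_k\|^2.$$

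Add these bounds and use $\rho\|\Delta r_k\|^2\le\frac23\|\Delta p_k\|_F^2+2\rho\|\Delta q_k\|^2$. ∎

**Lemma 3.2** Suppose that $\theta_1$ is $\sigma$-strongly convex on $\mathcal P$, or that $\mathcal P$ is bounded and $\sigma=\infty$. Suppose also that

$$\frac1\rho+\frac{\|A\|^2}\sigma<\frac3L. \tag{7}$$

Put $x_k=p_{k+1}-p^\circ$, $y_k=q_k-q^\circ$ and $d_k=\|\Delta p_k\|+\|\Delta q_k\|$. Then there is $c_1>0$ such that

$$\|y_k\|+\|\nu_k\|\le C\big(\|r_k\|+\|x_k\|+1+d_k\big), \tag{8}$$

$$\langle\nu_k,r_k\rangle\le-c_1\big(\|r_k\|^2+\|x_k\|^2\big)+C(1+d_k^2). \tag{9}$$

**Proof** We drop the index $k$. We have $r=Ax+y+O(1+d)$, $\|\lambda\|\le L\|y\|+\eta d$ and $\nu=\lambda-\rho r$. These relations give (8).

If $\sigma=\infty$, replace it by a finite value for which (7) still holds. Strong monotonicity in (6), or monotonicity together with boundedness of $\mathcal P$, gives

$$\langle\lambda,Ax\rangle\le-\sigma\|x\|^2+Cd\|x\|+C.$$

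Lemma 2.1 and (3b) give $\langle\lambda,y\rangle\le\frac L3\|y\|^2+\eta d\|y\|$. Since $\|y\|\le\|r\|+\|A\|\|x\|+C(1+d)$, it follows that

$$\langle\nu,r\rangle\le-\rho\|r\|^2-\sigma\|x\|^2+\frac L3\big(\|r\|+\|A\|\|x\|\big)^2+C(1+d)\big(\|r\|+\|x\|+1+d\big).$$

By the Cauchy–Schwarz inequality,

$$\big(\|r\|+\|A\|\|x\|\big)^2\le\Big(\frac1\rho+\frac{\|A\|^2}\sigma\Big)\big(\rho\|r\|^2+\sigma\|x\|^2\big).$$

Now (7) and Young's inequality yield (9). ∎

**Theorem 3.1** Every run of Algorithm 1 satisfies

$$\|\nu_k\|^2+\|\lambda_k\|^2+\theta_1(p_k)+\theta_2(q_k)\le C(1+S_k),$$

where $C$ does not depend on the schedule.

**Proof** Lemma 3.1 and (4) give

$$\mathcal L_k+\rho\sum_{i<k}\|\Delta q_i\|^2\le B_k:=|\mathcal L_0|+\frac{3S_k}{2\rho}. \tag{10}$$

Call an index $i$ *outward* if $\|\lambda_i\|\ge\|\nu_i\|$. Since $\nu_{i+1}$ is a convex combination of $\nu_i$ and $\lambda_i$, the norm of $\nu_i$ can increase only at outward indices, and then by at most $1/2$. At an outward index, (5) gives $\mathcal L_i\ge\theta_2(q_i)\ge0$.

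If fewer than two indices below $k$ are outward, then $\|\nu_k\|\le\|\nu_0\|+1$. Otherwise let $j<l$ be the last two. Inequality (10) at $j$ gives $\theta_2(q_j)\le B_k$, and at $l$ it gives $\rho\|\Delta q_j\|^2\le B_k$. By (3b) and Lemma 2.1,

$$\|\nu_k\|\le1+\|\nu_j\|\le1+\|\lambda_j\|\le1+\sqrt{2LB_k}+\eta\sqrt{B_k/\rho}.$$

The remaining terms are bounded by (5) and (10). ∎

**Theorem 3.2** Under the assumptions of Lemma 3.2, the sequence $\{(p_k,q_k,\lambda_k,\nu_k)\}$ is bounded for every schedule and every initial point.

**Proof** Let $\alpha=\min\{\rho,c_1\}$ and $W_k=\|\nu_k\|^2+\alpha\mathcal L_k$. By (5) and coercivity, it suffices to bound $W_k$ from above.

By (4), $\|\nu_{k+1}\|^2-\|\nu_k\|^2\le2\tau_k\rho\langle\nu_k,r_k\rangle+\tau_k$. Thus Lemma 3.1 and (9) give

$$\Delta W_k\le\tau_k\Big(C-\frac{c_1\rho}2\|r_k\|^2\Big)+(C\tau_k-c)d_k^2.$$

Since $\tau_k\le(1+\rho^2\|r_k\|^2)^{-1}$, there is $R_0$ such that $\Delta W_k\le0$ whenever $\|r_k\|\ge R_0$.

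Suppose that $\|r_k\|<R_0$. Then (9) and (8) give

$$c_1\|x_k\|^2\le R_0\|\nu_k\|+C(1+d_k^2)\le C\big(\|x_k\|+1+d_k^2\big).$$

Hence $\|x_k\|+\|y_k\|+\|\nu_k\|\le C(1+d_k)$. By (4) and Lemma 3.1,

$$\Delta W_k\le\|\nu_k\|+C-cd_k^2\le C(1+d_k)-cd_k^2.$$

Thus $W_k$ can increase only when $d_k$ is below a fixed constant. In that case $(p_k,q_k,\nu_k)$ lies in a fixed bounded set, and so $W_{k+1}\le C$. We conclude that $W_k\le\max\{W_0,C\}$ for all $k$. ∎

**Remark 3.1** In the setting of Theorem 3.2 we have $\tau_k\asymp\delta_k$. Since $\rho\sum_{i<k}\tau_ir_i=\nu_k-\nu_0$, the $\tau_i$-weighted averages of the iterates satisfy the linear constraint up to $O(1/S_k)$.

To prove that (7) is sharp, we need a slowly expanding spiral that is almost orthogonal to its own past. Identify $\mathbb R^{2N}$ with $\mathbb C^N$, and put

$$a=N^{-1/2},\quad\omega_j=1+\frac jN,\quad M=\operatorname{diag}(a+\mathrm i\omega_j)_{j=1}^N,\quad X(t)=N^{-1/2}e^{tM}(1,\dots,1)^\top.$$

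Then $\|X(t)\|=e^{at}$.

**Lemma 3.3** For every $T>2\pi$ there is $c_T>0$ such that, for all large $N$ and all $s<t$,

$$e^{-2at}\|X(t)-X(s)\|^2\ge\begin{cases}c_T(t-s)^2,&t-s\le T,\\1-2\pi/T,&t-s\ge T.\end{cases}$$

**Proof** Put $h=t-s$ and $K(h)=N^{-1}\sum_j\cos\omega_jh$. The left side equals $1+e^{-2ah}-2e^{-ah}K(h)$, which is at least $2e^{-ah}(1-K(h))$. As $N\to\infty$, the function $(1-K(h))/h^2$ converges uniformly on $[0,T]$ to $\int_1^2h^{-2}(1-\cos\omega h)\,d\omega$. This limit, extended continuously to $h=0$, is positive. This proves the first bound.

For $T\le h\le\pi N$, summing a geometric series gives $|K(h)|\le(N\sin\frac h{2N})^{-1}\le\pi/T$. For $h>\pi N$ and large $N$, we have $e^{-ah}\le e^{-\pi\sqrt N}\le\pi/T$. This proves the second bound. ∎

**Theorem 3.3** Let $\rho>0$, $\eta\ge L+3\rho$, $f\ge3\rho$ and $\sigma\in(0,\infty]$, and suppose that

$$\bar\rho:=(1/\rho+1/\sigma)^{-1}<L/3.$$

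Take $n=m$, $A=-I$, $b=0$ and $F=fI$. If $\sigma<\infty$, take $\mathcal P=\mathbb R^m$ and $\theta_1=\frac\sigma2\|\cdot\|^2$. If $\sigma=\infty$, take $\mathcal P=\{0\}$ and $\theta_1=\|\cdot\|^2$.

There is a dimension $m=m(L,\rho,\sigma)$ with the following property. For every schedule in $(0,1]$ with $S_k\to\infty$ and $\delta_{k+1}/\delta_k\to1$, there are a coercive $\theta_2$ with $L$-Lipschitz gradient and an initial point such that $\|\nu_k\|\asymp\|\lambda_k\|\asymp\sqrt{S_k}$ for large $k$.

Other positive values of $\|A\|$ are covered by rescaling $p$.

**Proof** Choose $\varepsilon>0$ such that $\rho'=\bar\rho+\varepsilon$ and $L'=L-\varepsilon$ satisfy $\rho'<L'/3$. This inequality is equivalent to

$$\kappa_-:=\frac{\rho'}2+\frac{\rho'^2}{2L'}<\kappa_+:=\frac{L'}4-\frac{\rho'^2}{4L'}.$$

Fix $\kappa$ and $T$ with $\kappa_-<\kappa<(1-2\pi/T)\kappa_+$. Let $m=2N$ with $N$ large, and put $\mu=2a\rho\kappa/\bar\rho^2$. Constants in $O(a)$ depend only on $L,\rho,\sigma$. The symbol $o(\cdot)$ refers to $k\to\infty$ or $t\to\infty$ with $N$ fixed.

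*Step 1: The orbit.* Start from $t_0=0$ and $p_0=\nu_0=0$. Set $\lambda_k=X(t_k)$, obtain $p_{k+1}$, $\tau_k$ and $\nu_{k+1}$ from (3a) and (3c), and set $t_{k+1}=t_k+\tau_k/\mu$. Define

$$q_k=p_k+(\lambda_k-\nu_k)/\rho,\qquad g_k=-\lambda_k-\eta\Delta q_k.$$

These sequences satisfy (3a)–(3d) at each index where $\nabla\theta_2(q_k)=g_k$.

Let $\vartheta=\mu/(a+\mu)<1$. If $\|\nu_k\|\le\vartheta\|\lambda_k\|$, then

$$\|\nu_{k+1}\|\le\big(\vartheta+\tau_k(1-\vartheta)\big)\|\lambda_k\|=\vartheta(1+a\Delta t_k)\|\lambda_k\|\le\vartheta\|\lambda_{k+1}\|.$$

Hence $\|\lambda_k-\nu_k\|\asymp\|\lambda_k\|$ for all $k$, and $\|\lambda_{k+1}\|^2-\|\lambda_k\|^2\asymp\tau_k\|\lambda_k\|^2\asymp\delta_k$. Therefore $\|\lambda_k\|^2\asymp1+S_k$ and $\Delta t_k\to0$. The relative change of $\|\lambda_k-\nu_k\|$ in one step tends to zero, so $\Delta t_{k+1}/\Delta t_k\to1$.

*Step 2: Asymptotics.* Put $\ell_k=\Delta t_k\|\lambda_k\|$. Then $\ell_{k+1}/\ell_k\to1$ and $\sum_{j<k}\ell_j\le\|\lambda_k\|/a$. Call a sequence *negligible* if its increments are $o(\ell_k)$. By summation, a negligible sequence is $o(\|\lambda_k\|)$. Since $\Delta\lambda_k=\Delta t_kM\lambda_k+o(\ell_k)$, the sequence $\{\Delta\lambda_k\}$ is negligible.

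The error $E_k=\nu_k-\mu(M+\mu I)^{-1}\lambda_k$ satisfies $E_{k+1}=(1-\tau_k)E_k+o(\ell_k)$. Summation gives $E_k=o(\|\lambda_k\|)$, and the same recursion then shows that $\{E_k\}$ is negligible. In particular, $\|\nu_k\|\asymp\|\lambda_k\|$ for large $k$.

Let $e_k=p_k-\lambda_k/\sigma$, which is zero if $\sigma=\infty$. For finite $\sigma$,

$$e_{k+1}=\frac f{f+\sigma}e_k-\frac{\Delta\lambda_k}\sigma,\qquad\text{so}\qquad\Delta e_{k+1}=\frac f{f+\sigma}\Delta e_k+o(\ell_k).$$

Since $\ell_{k+1}/\ell_k\to1$, the sequence $\{e_k\}$ is negligible. It follows that $q_k-G\lambda_k$ and $g_k+\lambda_k$ are negligible, where

$$G=\bar\rho^{-1}I-\frac\mu\rho(M+\mu I)^{-1}.$$

Interpolate these two remainders linearly between the nodes $t_k$, and add them to $GX(t)$ and $-X(t)$. This gives curves $q(t)$ and $g(t)$ through $q_k$ and $g_k$. The remainders and their derivatives are $o(e^{at})$.

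Put $w=g+\bar\rho q$ and $R(t)=e^{at}/\bar\rho$. Then

$$w=-\frac{2a\kappa}{\bar\rho}(M+\mu I)^{-1}X+o(e^{at}),\qquad\dot q=GMX+o(e^{at}).$$

Since $\|M\|\le3$ and $\|(M+\mu I)^{-1}\|\le1$, for large $t$ we have

$$\|w\|+\|\dot w\|+\|q-X/\bar\rho\|+\|\dot q-\dot X/\bar\rho\|=O(a)R(t). \tag{11}$$

The diagonal entries of $(M+\mu I)^{-1}$ and $GM$ are $(\mathrm i\omega_j)^{-1}+O(a)$ and $\mathrm i\omega_j/\bar\rho+O(a)$, respectively. Thus $\langle w,\dot q\rangle=2a(\kappa+O(a))R(t)^2$ for large $t$. Consequently, for large $t$,

$$H(t):=\int_0^t\langle w,\dot q\rangle=(\kappa+O(a))R(t)^2. \tag{12}$$

Choose $k_0$ such that (11) and (12) hold for $t\ge t_{k_0}$.

*Step 3: Interpolation.* For $t\ge t_{k_0}$, prescribe at $q(t)$ the value $H-\frac{\rho'}2\|q\|^2$ and the gradient $w-\rho'q$. We check (2) with constant $L'$.

Let $t_{k_0}\le s<t$ and $D=q(t)-q(s)$. Lemma 3.3 and (11) give

$$\|D\|\ge c\min\{t-s,1\}R(t),\qquad\|w(t)-w(s)\|=O(a)\|D\|,$$

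with $c$ independent of $N$. The right side of (2) is therefore $(\kappa_++O(a))\|D\|^2$. Its left side is $|J|$, where

$$J=H(t)-H(s)-\frac12\langle w(t)+w(s),D\rangle=\int_s^t\Big\langle w-\frac{w(t)+w(s)}2,\dot q\Big\rangle.$$

If $t-s\le T$, the integral form gives $|J|=O(a)(t-s)^2R(t)^2=O(a)\|D\|^2$. If $t-s\ge T$, then (11), (12) and Lemma 3.3 give

$$|J|\le(\kappa+O(a))R(t)^2,\qquad\|D\|^2\ge(1-2\pi/T-O(a))R(t)^2.$$

Thus (2) holds in both cases when $N$ is large. For large $N$ we also have

$$H-\frac{\rho'}2\|q\|^2-\frac{\|w-\rho'q\|^2}{2L'}=(\kappa-\kappa_-+O(a))R(t)^2>0.$$

Proposition 2.1 supplies an interpolant $h\ge0$ with $L'$-Lipschitz gradient. The function $\theta_2=h+\frac\varepsilon2\|\cdot\|^2$ is coercive, has an $L$-Lipschitz gradient, and satisfies $\nabla\theta_2(q_k)=g_k$ for $k\ge k_0$.

*Step 4: The initial point.* It remains to reach the prescribed state at time $k_0$. For this it suffices that each iteration map be surjective. Given $(p^+,q^+,\nu^+)$ and a trial value $\nu$, consider

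$$p=\Big(1+\frac\sigma f\Big)p^+-\frac\lambda f,\qquad q=q^++\frac{\nabla\theta_2(q)+\lambda}\eta,\qquad\lambda=\nu+\rho(q-p).$$

If $\sigma=\infty$, replace the first equation by $p=0$. Since $2\rho/f<1$ and $(L+2\rho)/\eta<1$, this is a fixed-point problem for a contraction in the norm $\max\{\|p\|,\|q\|\}$. Its solution depends continuously on $\nu$. The remaining equation is

$$\nu=\nu^+-\frac{\delta_k(\lambda-\nu)}{1+\|\lambda-\nu\|^2}.$$

Brouwer's theorem gives a solution in the ball of radius $1/2$ about $\nu^+$. ∎

The instance above depends on the schedule, and we have not shown its divergent orbit to be stable. The next theorem removes both restrictions by taking $\theta_1$ with a small modulus of strong convexity.

**Theorem 3.4** Let $\rho>0$, $\eta\ge L+3\rho$ and $F=f\ge3\rho$. Take $n=1$, $m=2$, $A=(0,-1)^\top$, $b=0$ and $\mathcal P=\mathbb R$. There are a strongly convex quadratic $\theta_1$, a coercive $\theta_2$ with $L$-Lipschitz gradient, a constant $c>0$ and a nonempty open set of initial points $(p_0,q_0,\nu_0)$ such that, for every schedule in $[0,1]$ and every $k$,

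$$\min\Big\{\|\nu_k\|^2,\ \|\lambda_k\|^2,\ \theta_2(q_k),\ \big(\|r_k\|+\|\Delta p_k\|+\|\Delta q_k\|\big)^2\Big\}\ge c(1+S_k). \tag{13}$$

In particular, no accumulation point of $\{(p_k,q_k,\lambda_k)\}$ is stationary.

**Proof** The second coordinate of $q$ will pass through a sequence of one-way gates. Each gate opens after the first coordinate of $\nu$ has moved far enough.

*Step 1: The instance.* Let $\chi:\mathbb R\to[0,2]$ be smooth and supported in $(0,\pi/3)$, with $\chi(\pi/6)=2$. Let $\psi$ be the $\pi$-periodic function equal to $10\chi(\phi)\sin\phi-c_0$ on $[0,\pi]$. Choose $c_0\in(0,1)$ so small that $\psi$ has mean $\bar\psi>0$. Put $\zeta(\phi)=12+10\cos\phi$.

For small $\alpha>0$, let $Y$ be the $2\pi$-periodic solution of

$$Y'+2\alpha Y=\psi-12\zeta'.$$

The function $2\alpha Y$ is a weighted average of the right side, so $Y'$ is bounded uniformly in $\alpha$. Hence $Y=\bar\psi/(2\alpha)+O(1)$.

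Choose a smooth compactly supported $\Xi$ with $\Xi(t)=t$ for $|t|\le100/\rho$, $|\Xi(t)|\le|t|$ and $|\Xi''|\le L/88$. The product of $t$ and a sufficiently wide cutoff has these properties. Put $\hat\rho=\rho+L/2$. With $Y$ and $\zeta$ evaluated at $\alpha^{-1}\log|s|$, define

$$Z(s)=s\zeta,\qquad\Theta(u,s)=\frac L4u^2-s^2\zeta\,\Xi(u/s)+\frac{s^2}{\hat\rho}\Big(Y+\frac{\zeta^2}2\Big),$$

and set $\Theta(u,0)=Lu^2/4$. Then $\Theta$ is $C^1$ and has bounded second derivatives off the line $s=0$, with $|\Theta_{uu}|\le3L/4$. Its middle term has modulus at most $22|u||s|$. Therefore $\Theta\ge Lu^2/8+s^2$ for small $\alpha$. Define

$$\theta_1(p)=\frac{\varepsilon^3}2p^2,\qquad\theta_2(u,y)=\Theta(u,\varepsilon y).$$

We choose $\alpha$ small first and then $\varepsilon$ small. Both functions are coercive, and $\nabla\theta_2$ is $L$-Lipschitz. Below, constants in $O(\alpha)$ are absolute. Other $O$-constants may depend on $\alpha,L,\rho,\eta,f$, but not on $\varepsilon$, the stage or the schedule.

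*Step 2: One iteration.* Write $q_k=(u_k,y_k)$ and $\nu_k=(w_k,v_k)$. Let $\ell_k=v_k+\rho(y_k-p_k)$ be the second coordinate of $\lambda_k$, and put

$$s_k=\varepsilon\frac{fp_k+\eta y_k}{f+\eta},\qquad e_k=\hat\rho u_k-Z(s_k)+w_k.$$

We divide the run into stages. Stage $i$ has scale $R=e^{\alpha\pi i}\ge\varepsilon^{-3}$ and coordinates

$$\phi_k=\alpha^{-1}\log(s_k/R),\qquad\omega_k=(-1)^i(w_k/R-12).$$

It ends when $\phi_k\ge\pi$ for the first time. Suppose that

$$0\le\phi_k<\pi,\quad|\omega_k|\le4,\quad|\ell_k|\le R,\quad|v_k|\le R,\quad|e_k|\le\sqrt\varepsilon R. \tag{14}$$

Then $R\le s_k\le2R$ and $|u_k|\le37R/\rho$, and both $\varepsilon p_k$ and $\varepsilon y_k$ equal $s_k+O(\varepsilon R)$. In particular, $\Xi$ acts as the identity near the current point. The updates give

$$\begin{aligned}f\Delta p_k&=\ell_k+O(\varepsilon^2R),\\\eta\Delta y_k&=-\ell_k-\varepsilon\Theta_s(u_k,s_k)+O(\varepsilon^2R),\\\eta\Delta u_k&=-e_k+O(\varepsilon R).\end{aligned}$$

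Here $\Theta_s(u_k,s_k)=O(R)$, and $\|\Delta\nu_k\|\le\varepsilon^3R$ by (4). Hence

$$\Delta s_k=-\frac{\varepsilon^2}{f+\eta}\big(\Theta_s(u_k,s_k)+O(\varepsilon R)\big),$$

$$\ell_{k+1}=\Big(1-\frac\rho\eta-\frac\rho f\Big)\ell_k+O(\varepsilon R),\qquad e_{k+1}=\Big(1-\frac{\hat\rho}\eta\Big)e_k+O(\varepsilon R).$$

Both coefficients in the last line lie in $(0,1)$, and $v_{k+1}$ is a convex combination of $v_k$ and $\ell_k$. Thus the last three bounds in (14) persist at $k+1$.

Direct differentiation and the equation for $Y$ give

$$\hat\rho\,\Theta_s(u_k,s_k)=\frac{s_k}\alpha\Big[\psi+\Big(\frac{w_k}{s_k}-12\Big)\zeta'+\alpha\frac{w_k}{s_k}\zeta\Big]-e_kZ'(s_k),$$

where the periodic functions are evaluated at $\pi i+\phi_k$. Since $w_k/s_k-12=(-1)^i\omega_k+O(\alpha)$, we obtain

$$\Delta\phi_k=\frac{\varepsilon^2}{\alpha^2\hat\rho(f+\eta)}\Big[c_0+10\big(\omega_k-\chi(\phi_k)\big)\sin\phi_k+\xi_k\Big]. \tag{15}$$

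Here $\xi_k=O(\alpha)+O(\sqrt\varepsilon)$, so we may assume $|\xi_k|\le c_0/2$. Finally, $\Delta\omega_k=\tau_k\rho(-1)^iu_k/R$, $|\Delta\omega_k|\le\varepsilon^3$, and

$$(-1)^i\hat\rho\,u_k/R=10\cos\phi_k-\omega_k+O(\alpha)+O(\sqrt\varepsilon)\ge\frac12\qquad\text{if }\phi_k\le\frac\pi3. \tag{16}$$

*Step 3: One stage.* Suppose that a stage starts with (14), $\phi\le\pi/6$ and $-3\le\omega\le0$. Imposing all these inequalities strictly, for one sufficiently large $i$, defines the nonempty open set of initial points.

The steps of $\phi$ are $O(\varepsilon^2)$. By (15), they are positive in a fixed neighborhood of $0$, so $\phi$ stays nonnegative. When $\omega\le1$, they are negative in a fixed neighborhood of $\pi/6$. Thus $\phi$ cannot pass $\pi/6$ before $\omega$ exceeds $1$.

Let $k_1$ be the first index of the stage at which $\omega\ge2$ or $\phi\ge\pi/3$. Until then, $\omega$ is nondecreasing by (16), and (14) holds. If $k_1=\infty$, the stage lasts forever. Otherwise $1\le\omega_{k_1}\le2+\varepsilon^3$.

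In any $O(\varepsilon^{-2})$ further steps, $\omega$ changes by only $O(\varepsilon)$. During these steps $\omega-\chi(\phi)\ge-O(\varepsilon)$. If $\omega_{k_1}\ge2$, this holds because $\chi\le2$. If $\phi_{k_1}\ge\pi/3$, it holds inductively, because $\chi$ vanishes on $[\pi/3,\pi]$ and $\phi$ keeps increasing. The bracket in (15) is therefore at least $c_0/4$. So the stage ends within $O(\varepsilon^{-2})$ steps after $k_1$, with $\omega\in[1/2,5/2]$.

In the coordinates of stage $i+1$, we then have $0\le\phi=O(\varepsilon^2)$, and $\omega$ is replaced by $-\omega+O(\alpha)\in[-3,0]$. The other bounds persist because $R$ increases. By induction, (14) holds at every iteration.

*Step 4: Growth.* From now on, constants may depend on $\varepsilon$. In each stage $\|\lambda_k-\nu_k\|\le CR$. Before $k_1$, (16) therefore gives $\Delta\omega_k\ge c\tau_k\ge c\delta_k/R^2$. The total increase of $\omega$ in this period is at most $6$, and only a bounded number of steps follow $k_1$. Hence the steps $\delta_k$ of one stage sum to at most $CR^2$. The scales grow geometrically, so $1+S_k\le CR^2$, where $R$ is the scale at iteration $k$.

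By (14), $w_k\ge8R$ and $\theta_2(q_k)\ge(\varepsilon y_k)^2\ge R^2/4$. The first coordinate of $\lambda_k$ is a convex combination of $w_k$ and $Z(s_k)+e_k$, so it is at least $R$. Before $k_1$, (16) gives $\|r_k\|\ge|u_k|\ge cR$. From $k_1$ to the end of the stage, (15) gives $\Delta s_k\ge cR$, and hence $\|\Delta p_k\|+\|\Delta q_k\|\ge cR$. This proves (13).

By (3a) and (3b), $\|r_k\|+\|\Delta p_k\|+\|\Delta q_k\|$ is a continuous function of $(p_k,q_k,\lambda_k)$ that vanishes at stationary points. The last assertion follows. ∎

**Remark 3.2** Steps 2 and 3 use the formula for $\tau_k$ only through $\tau_k\in[0,1]$ and $\|\Delta\nu_k\|\le\varepsilon^3R$. They therefore apply to the ordinary dual update $\nu_{k+1}=\nu_k+\tau\rho r_k$ for every sufficiently small constant $\tau>0$. The stages then have bounded length, so the multipliers and the objective values diverge exponentially on the same coercive instance.

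## 4 Conclusion

For coercive instances of (1) and dual steps in $[0,1]$, the worst-case size of the multipliers of PPLF-PADMM is of order $\sqrt{1+S_k}$, whatever the penalty. A schedule therefore guarantees bounded multipliers on this whole class exactly when it is summable, and no schedule guarantees a stationary accumulation point. When $\theta_1$ is strongly convex or $\mathcal P$ is bounded, summability is unnecessary for boundedness once the effective penalty exceeds $L/3$. No smaller constant works in all dimensions. We have not settled the equality case $\bar\rho=L/3$ or the best constant in a fixed dimension.
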